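\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ze}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Regret of Every Learner in\\ Decentralized Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

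\begin{abstract}
We study decentralized online convex optimization (D-OCO), where $n$ learners each see one part of a global loss and communicate by gossip. The best known regret bounds over $T$ rounds are $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex functions and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex functions, where $\rho$ is the spectral gap of the gossip matrix. The accompanying lower bounds are proved on a cycle, and are smaller by factors of $\sqrt{\log n}$ and $\log n$. We determine, up to absolute constants, the minimax regret of every learner on every network. If $\delta_{ij}$ is the hop distance and $S_i=\sum_j\sqrt{\delta_{ij}}$, then for large $T$ the minimax regret of learner $i$ is $\Theta(S_i\sqrt{T})$ for convex functions and $\Theta(n^{-1}S_i^2\log T)$ for strongly convex functions. One algorithm attains these rates for all learners simultaneously, while gossiping one vector per round. The characterization extends to every horizon and every budget of communication rounds. It implies that the worst-case rates over networks with spectral gap $\rho\le1/2$ are $\Theta(n\rho^{-1/4}\sqrt{T\log(1+n\sqrt\rho)})$ and $\Theta(n\rho^{-1/2}\log(1+n\sqrt\rho)\log T)$, which closes both logarithmic gaps.
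\end{abstract}

\section{Introduction}
In decentralized online convex optimization (D-OCO) \citep{Yan13,Hosseini13}, $n$ learners sit at the nodes of an undirected graph and play against an adversary for $T$ rounds. In round $t$, learner $i$ commits to a point $\x_i(t)$ of a convex set $\K\subseteq\mathbb{R}^d$, after which it is shown a convex function $f_{t,i}$. It may then take part in one gossip step, which averages the vectors of neighboring learners according to a given matrix $P$. The learner is charged the global loss $f_t=\sum_{j=1}^nf_{t,j}$, so its regret is
\[
R_{T,i}=\sum_{t=1}^Tf_t(\x_i(t))-\min_{\x\in\K}\sum_{t=1}^Tf_t(\x).
\]

The strongest guarantees we know of are due to \citet{Wan24a,Wan24b}. Their algorithm AD-FTGL has regret $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex functions and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex functions, where $\rho$ is the spectral gap of $P$. They also prove lower bounds of $\Omega(n\rho^{-1/4}\sqrt T)$ and $\Omega(n\rho^{-1/2}\log T)$ on the cycle. Three questions remain. Are the factors $\sqrt{\log n}$ and $\log n$ necessary? What is the best regret of a given learner on a given network? And how does the $\log T$ lower bound interact with a limit on the number of communication rounds? The last question is raised by \citet{Wan24b} after their Theorem 4.

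This paper answers all three. Let $\delta_{ij}$ be the hop distance between learners $i$ and $j$, let $\Delta$ be the diameter, and define the \emph{effective delay} of learner $i$ by
\[
\bar\tau_i=\Big(\frac1n\sum_{j=1}^n\sqrt{\delta_{ij}}\Big)^2 .
\]
We give an algorithm under which every learner $i$ has regret $O(n\sqrt{\bar\tau_iT})$ for convex functions and $O(n\bar\tau_i\log T)$ for strongly convex functions. Like AD-FTGL, it uses at most one gossip step with $P$ per round, on a vector in $\mathbb{R}^d$. We then prove matching lower bounds for every learner on every network, even against randomized algorithms with messages of unlimited size. The effective delay can be polynomially smaller than the mean distance from $i$, the diameter, and $\rho^{-1/2}$. Two ideas lead to it. In the upper bound, each learner's gradient is applied at the point where it was evaluated, with a step size that \emph{increases} with its delay. In the lower bound, the losses are built from overlapping windows of one Gaussian sequence, so that the contributions of different distances add up linearly.

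\begin{table}[t]
\centering\small
\caption{Regret bounds for convex (cvx) and strongly convex (scvx) functions, for $\rho\le1/2$ and large $T$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
$f_{t,i}$ & Source & Scope & Regret\\
\hline
cvx & \citet{Wan24b} & every network & $O(n\rho^{-1/4}\sqrt{T\log n})$\\
 & \citet{Wan24b} & cycle & $\Omega(n\rho^{-1/4}\sqrt{T})$\\
 & Theorems \ref{thm-up}, \ref{thm-low} & every network and learner & $\Theta(n\sqrt{\bar\tau_iT})$\\
 & Corollary \ref{cor-gap} & worst case given $n,\rho$ & $\Theta(n\rho^{-1/4}\sqrt{T\log(1+n\sqrt\rho)})$\\
\hline
scvx & \citet{Wan24b} & every network & $O(n\rho^{-1/2}\log n\log T)$\\
 & \citet{Wan24b} & cycle & $\Omega(n\rho^{-1/2}\log T)$\\
 & Theorems \ref{thm-up}, \ref{thm-low-sc} & every network and learner & $\Theta(n\bar\tau_i\log T)$\\
 & Corollary \ref{cor-gap} & worst case given $n,\rho$ & $\Theta(n\rho^{-1/2}\log(1+n\sqrt\rho)\log T)$\\
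\hline
\end{tabular}
\end{table}

Maximizing over networks shows that the correct logarithm in the spectral bounds is $\log(1+n\sqrt\rho)$; see Table \ref{tab}. Thus the $\log n$ in the bounds of AD-FTGL is necessary in the worst case when $n^{-2+\epsilon}\le\rho\le1/2$ for a fixed $\epsilon>0$, and it can be removed when $\rho=O(n^{-2})$. Finally, our results hold for every budget $C$ of communication rounds. For $C\ge\Delta$, the worst learner of a network has minimax regret $\Theta(nT\sqrt{\Delta/C})$ for convex functions and $\Theta(n\Delta(T/C+\log(T/\Delta)))$ for strongly convex functions. So the logarithm is added to $T/C$ and does not multiply it.

\section{Related Work}
We review the single-learner and multi-learner settings in turn, and then identify the ideas that we take from offline optimization and graph theory.

\subsection{Special D-OCO with $n=1$}
With one learner, online gradient descent (OGD) has regret $O(\sqrt T)$ for convex functions \citep{Zinkevich03} and $O(\log T)$ for strongly convex functions \citep{Hazan07}, and neither rate can be improved \citep{Abernethy08}. When all feedback is delayed by $D$ rounds, \citet{Weinberger02} interleave $D$ copies of a base algorithm, and obtain lower bounds by repeating each loss $D$ times. For varying delays, the regret of delayed OGD is governed by their arithmetic mean \citep{Quanrud15}. Our problem is different, because each loss is a sum of parts that arrive at different times. Limits on the number of decision changes are studied by \citet{Chen20} and \citet{Sherman21}. For $S$ changes and strongly convex functions chosen adaptively, the latter give an $\Omega(T/S)$ lower bound and note that equal blocks achieve $O((T/S)\log S)$.

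\subsection{General D-OCO with $n\ge2$}
\citet{Yan13} combine OGD with gossip and obtain $O(n^{5/4}\rho^{-1/2}\sqrt T)$ and $O(n^{3/2}\rho^{-1}\log T)$ regret. \citet{Hosseini13} reach the first bound by dual averaging. \citet{Wan22} use blocks of rounds to save communication, and prove $\Omega(nT/\sqrt C)$ and $\Omega(nT/C)$ lower bounds for $C$ communication rounds. The work closest to ours is \citet{Wan24a,Wan24b}. They run the accelerated gossip of \citet{Liu11} inside blocks to obtain the bounds in Table \ref{tab}, and strengthen the two bounds of \citet{Wan22} by factors of $\rho^{-1/4}$ and $\rho^{-1/2}$ on the cycle. We keep their communication model and their use of blocks.

Later papers treat feedback delays \citep{Qiu26a}, exp-concave functions \citep{Qiu26b}, and compressed messages \citep{Yang26}. For exact communication, the last of these recovers the bounds of AD-FTGL, including the logarithms. In another line of work, \citet{Hsieh22} analyze multi-agent dual averaging in terms of the largest delay and the amount of missing feedback. If gradients may be forwarded freely, the largest delay is the diameter. An $O(n\sqrt{\Delta T})$ bound with unrestricted messages should therefore be regarded as known. We are not aware of earlier upper or lower bounds in terms of $\bar\tau_i$.

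\paragraph{Discussions}
Collecting information at a root is standard in stochastic and offline optimization \citep{Dekel12,Scaman19}, and \citet{Lu21} average exactly by a sequence of specially designed matrices. Our relay in Section \ref{sec-pre} implements this idea with the prescribed matrix $P$. The form of our update, a weighted average of delayed local gradient steps, appears in the offline method of \citet{Mishchenko20}. What we add is the choice of the weights from the delays and the regret analysis. Bounds on distances in terms of eigenvalues go back to \citet{Alon85}, and we use the polynomial argument of \citet{Chung94,Chung97}. Networks of diameter about $\rho^{-1/2}\log n$, obtained by subdividing expanders, are used for offline lower bounds by \citet{Kovalev26}. See also \citet{Yarmoshik26}, who trace the use of expanders to a blog post of Bubeck. Our Theorem \ref{thm-gap} is a version of these graph facts that covers every pair $(n,\rho)$.

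\section{Preliminaries}\label{sec-pre}
This section fixes the model and the notation, and describes a communication routine. We take $n\ge2$ and make the standard assumptions of D-OCO.

\begin{assum}\label{as-P}
The matrix $P\in\mathbb{R}^{n\times n}$ is symmetric, doubly stochastic, positive semidefinite, and supported on the network. Its spectral gap $\rho=1-\sigma_2(P)$ is positive, where $\sigma_2(P)$ is the second largest singular value.
\end{assum}
\begin{assum}\label{as-K}
The set $\K$ is closed and convex, contains $\ze$, and lies in the ball of radius $R$ around $\ze$.
\end{assum}
\begin{assum}\label{as-f}
For some $G>0$ and $\alpha\ge0$, each $f_{t,i}$ has at each $\x\in\K$ a (sub)gradient with $\|\nabla f_{t,i}(\x)\|\le G$ and
$f_{t,i}(\y)\ge f_{t,i}(\x)+\langle\nabla f_{t,i}(\x),\y-\x\rangle+\frac\alpha2\|\y-\x\|^2$ for all $\y\in\K$.
\end{assum}

Norms are Euclidean, and $\alpha=0$ is the convex case. In a \emph{gossip step}, each learner $j$ submits a vector $\mathbf{m}_j\in\mathbb{R}^d$, and learner $i$ receives only $\sum_jP_{ij}\mathbf{m}_j$. An algorithm with \emph{budget} $C\in\{0,\dots,T-1\}$ fixes in advance a set $\C\subseteq[T-1]$ of at most $C$ rounds, and performs one gossip step at the end of each. Ordinary D-OCO is the case $C=T-1$. We write $N=C+1$. The algorithm knows $\K,P,T,C,G,R$, and $\alpha$. The \emph{minimax regret} of learner $i$ is the smallest worst-case value of $\E[R_{T,i}]$ that such an algorithm can achieve, on the least favorable set $\K$.

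Distances $\delta_{ij}$ and the diameter $\Delta$ refer to the graph of pairs with $P_{ij}>0$, which is connected because $\rho>0$. For an integer $m\ge1$ and a real $x\ge1$, define
\[
\tau_i(m)=\Big(\frac1n\sum_{j=1}^n\sqrt{\min\{\delta_{ij},m\}}\Big)^2,\qquad \chi_x(m)=\min\{x,m\}.
\]
Then $1/4\le\tau_i(m)\le\chi_\Delta(m)$, and $\tau_i(m)$ is nondecreasing in $m$ and equals $\bar\tau_i$ for $m\ge\Delta$. For a nonnegative function $U$ on the positive integers, let
\begin{equation}\label{eq-Phi}
\Phi_0(U)=nGRT\sqrt{\frac{U(N)}{N}},\qquad
\Phi_\alpha(U)=\frac{nG^2}{\alpha}\Big(\frac{T\,U(N)}{N}+\sum_{m=1}^N\frac{U(m)}{m}\Big)\quad(\alpha>0).
\end{equation}
Both $\Phi_0^2$ and $\Phi_\alpha$ with $\alpha>0$ are linear and monotone in $U$. We will show that the minimax regret of learner $i$ is $\Theta(\Phi_\alpha(\tau_i))$.

Next, we explain how gossip can carry vectors exactly to and from a root $r\in[n]$. Let
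\begin{equation}\label{eq-slots}
\beta=36T/N^2,\qquad t_b=\min\{T,\,6b+\lfloor\beta b^2\rfloor\}\quad(b=0,1,\dots),
\end{equation}
and let $B$ be the first index with $t_B=T$. \emph{Slot} $b\in[B]$ consists of the rounds $t_{b-1}+1,\dots,t_b$. Every slot but the last has at least six rounds. Moreover $B\le\lceil N/6\rceil$, so
\begin{equation}\label{eq-budget}
6(B-1)\le C.
\end{equation}
Let $h_j=\delta_{rj}$ be the depth of learner $j$, and for $j\ne r$ let $\omega_j=\sum_{l:h_l=h_j-1}P_{jl}>0$. At the start of slot $b$, learner $j$ holds an outgoing vector $\y_j(b)$ and an incoming vector $\s_j(b)$. Initially $\s_j(1)=\ze$ for all $j$, and $\y_j(1)=\ze$ for $j\ne r$. The root chooses $\y_r(b)$ at the start of slot $b$, and each learner $j$ chooses a deposit $\vv_j(b)$ at its end. Algorithm \ref{alg-relay} moves these vectors by one hop.

\begin{algorithm}[t]
\caption{Relay in slot $b<B$, for learner $j$}\label{alg-relay}
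\begin{algorithmic}[1]
\FOR{$c=0,1,2$ (rounds 1 to 3 of the slot)}
\STATE Submit $\y_j(b)$ if $h_j\equiv c\pmod 3$, and $\ze$ otherwise
\STATE If $j\ne r$ and $c\equiv h_j-1\pmod3$, let $\y_j(b+1)$ be the received vector divided by $\omega_j$
\ENDFOR
\FOR{$c=0,1,2$ (rounds 4 to 6 of the slot)}
\STATE Submit $\s_j(b)/\omega_j$ if $j\ne r$ and $h_j\equiv c\pmod3$, and $\ze$ otherwise
\STATE If $c\equiv h_j+1\pmod3$, let $\mathbf{o}_j$ be the received vector
\ENDFOR
\STATE At the end of the slot, set $\s_j(b+1)=\mathbf{o}_j+\vv_j(b)$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem-relay}
Let vectors with a nonpositive slot index be $\ze$. Under Assumption \ref{as-P}, for all $b\in[B]$ and $j\in[n]$,
\[
\y_j(b)=\y_r(b-h_j),\qquad \s_r(b)=\sum_{l=1}^n\vv_l(b-1-h_l).
\]
\end{lem}

\section{Main Results}
We begin with the algorithm and its regret, continue with the matching lower bounds, and end with the consequences for the spectral gap.

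\subsection{An Algorithm That Is Optimal for Every Learner}
Suppose that the rounds are divided into consecutive blocks $\T_1,\dots,\T_Z$ of lengths $L_1,\dots,L_Z$, and that the root selects a decision $\w(z)$ for block $z$. Learner $j$ reports
\[
\g_j(z)=\sum_{t\in\T_z}\nabla f_{t,j}(\w(z)),
\]
and the report arrives in time for the computation of $\w(z+D_j)$. The usual analysis of delayed OGD, with one step size for all reports, pays for the arithmetic mean of the delays $D_j$. To do better, we tie each report to the point where it was computed and give it its own weight $\kappa_j(z)>0$. With $J_z=\{j:1\le z-D_j\le Z\}$, we set
\begin{equation}\label{eq-update}
\w(z)=\argmin_{\x\in\K}\sum_{j\in J_z}\Big(\langle\g_j(z-D_j),\x\rangle+\frac{\kappa_j(z-D_j)}{2}\|\x-\w(z-D_j)\|^2\Big),
\end{equation}
and $\w(z)=\ze$ if $J_z$ is empty. This is the projection of a weighted average of gradient steps with step sizes $1/\kappa_j$. Besides its own earlier decisions, the root needs only the \emph{sum} of the reports. If all delays are equal, \eqref{eq-update} is OGD interleaved as in \citet{Weinberger02}. The next lemma is what allows each weight to be tuned to its own delay.

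\begin{lem}\label{lem-update}
Let $D_1,\dots,D_n$ be positive integers, and put $\kappa_j(z)=0$ for $z\le0$. Under Assumptions \ref{as-K} and \ref{as-f}, for every $\uu\in\K$ the update \eqref{eq-update} satisfies
\[
\sum_{z=1}^Z\sum_{t\in\T_z}\big(f_t(\w(z))-f_t(\uu)\big)\le\sum_{z=1}^Z\sum_{j=1}^n\frac{G^2L_z^2}{2\kappa_j(z)}+2R^2\sum_{z=1}^Z\Big[\sum_{j=1}^n\big(\kappa_j(z)-\kappa_j(z-D_j)\big)-n\alpha L_z\Big]_+ .
\]
\end{lem}

A learner far from the root needs its decisions to be announced early, which would harm the learners near the root. We therefore run \eqref{eq-update} at several time scales, called \emph{levels}. Choose the root
\begin{equation}\label{eq-root}
r\in\argmin_{i\in[n]}\Phi_\alpha(\tau_i).
\end{equation}
Learner $i$ plays the decisions of level $k(i)=\min\{k\ge1:2^{k-1}\ge h_i\}$, and reports gradients to all $K=\max_ik(i)\le\lceil\log_2\Delta\rceil+1$ levels. Level $k\in[K]$ has its own decisions and reports, and the following parameters, whose dependence on $k$ we suppress:
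\begin{equation}\label{eq-level}
p=2^k,\quad Z=\Big\lceil\frac Bp\Big\rceil,\quad \T_z=\{t_{(z-1)p}+1,\dots,t_{zp}\},\quad D_j=2+\Big\lceil\frac{2h_j}{p}\Big\rceil,\quad b_z=zp-\frac p2 .
\end{equation}
The root computes $\w(z+1)$ at the start of slot $b_z$. Since $b_z$ is an odd multiple of $2^{k-1}$, different levels use different slots, and one relay serves them all. To define the weights, let
\[
q=\min\{p,N\},\qquad \ell_z=\min\{L_z,\,4q+\beta q^2z\},\qquad Q(z)=\sum_{j=1}^n\sqrt{\min\{D_j,z\}},\qquad V=\sum_{z=1}^ZL_z^2,
\]
and for $z\in[Z]$ set
\begin{equation}\label{eq-weights}
\kappa_j(z)=\frac{G\sqrt V}{2R\sqrt{\min\{D_j,Z\}}}\quad\text{if }\alpha=0,\qquad
\kappa_j(z)=\frac{n\alpha z\ell_z}{2Q(z)\sqrt{\min\{D_j,z\}}}\quad\text{if }\alpha>0.
\end{equation}
Algorithm \ref{alg-main}, which we call Relay-OGD, collects these steps. Its \emph{single-level variant} runs only level $K$, and all learners play the decisions of that level.

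\begin{algorithm}[t]
\caption{Relay-OGD}\label{alg-main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} fix the parameters by \eqref{eq-slots} and \eqref{eq-root}--\eqref{eq-weights}, and set $\w(1)=\ze$ at every level
\FOR{$b=1,\dots,B$, with Algorithm \ref{alg-relay} running during the slot if $b<B$}
\STATE If $b=b_z$ for some level and some $z\in[Z-1]$, the root computes $\w(z+1)$ of that level by \eqref{eq-update}, using $\s_r(b)$ as the sum of the reports, and sets $\y_r(b)=\w(z+1)$; otherwise $\y_r(b)=\ze$
\FOR{each learner $j\in[n]$}
\STATE If $b-h_j=b_z$ for some level and some $z\in[Z-1]$, record $\y_j(b)$ as $\w(z+1)$ of that level
\STATE In every round of the slot, play the decision $\w(\lceil b/p\rceil)$ of level $k(j)$
\STATE If $b+1+h_j=b_z$ for some level and some $z$ with $D_j\le z<Z$, set $\vv_j(b)=\g_j(z+1-D_j)$ of that level; otherwise $\vv_j(b)=\ze$
\ENDFOR
\ENDFOR
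\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm-up}
Under Assumptions \ref{as-P}--\ref{as-f}, Algorithm \ref{alg-main} uses at most $C$ gossip steps, and every learner $i\in[n]$ has
\[
R_{T,i}\le221\,\Phi_0(\tau_i)\quad\text{if }\alpha=0,\qquad R_{T,i}\le21600\,\Phi_\alpha(\tau_i)\quad\text{if }\alpha>0.
\]
For the single-level variant with any root, the corresponding bounds are $68\,\Phi_0(\chi_\Delta)$ and $2016\,\Phi_\alpha(\chi_\Delta)$.
\end{thm}

Taking $C=T-1$ gives the bounds announced in the introduction.

\begin{cor}\label{cor-up}
Under Assumptions \ref{as-P}--\ref{as-f} and with $C=T-1$, Algorithm \ref{alg-main} gives every learner $i$
\[
R_{T,i}\le221\,GR\sqrt T\sum_{j=1}^n\sqrt{\delta_{ij}}\quad\text{if }\alpha=0,\qquad
R_{T,i}\le21600\,\frac{nG^2\bar\tau_i}{\alpha}(2+\ln T)\quad\text{if }\alpha>0.
\]
\end{cor}

Since $\bar\tau_i\le\Delta=O(\rho^{-1/2}\log n)$ by Theorem \ref{thm-gap} below, these rates are never worse than those of AD-FTGL in Table \ref{tab}. On the cycle they save the factors $\sqrt{\log n}$ and $\log n$. On other networks the saving is polynomial. On a star, some leaf $j$ has $1-P_{jj}\le1/(n-1)$, so $\rho=O(1/n)$ for every $P$. There the convex bound of AD-FTGL is at least of order $n^{5/4}\sqrt{T\log n}$, while ours is $O(n\sqrt T)$. If $\lceil n^{2/3}\rceil$ of the leaves are rearranged into a path hanging from the center, the center still has regret $O(n\sqrt T)$. Yet its mean distance to the other learners is now $\Theta(n^{1/3})$, and the diameter is $\Theta(n^{2/3})$.

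\begin{remark}
Relay-OGD communicates no more than AD-FTGL, but it has other costs. It relies on a root and on the numbers $h_j$ and $\omega_j$, which are computed from $P$ before the game, whereas the parameters of AD-FTGL depend on $P$ only through $n$ and $\sigma_2(P)$. A learner evaluates up to $K$ gradients of each loss function, and keeps the function until the relevant decisions reach it. The single-level variant avoids this last cost. It has $D_j\le3$, so each learner stores $O(1)$ vectors and evaluates one gradient per round, at the point it plays. That variant already attains the rates in Corollaries \ref{cor-diam} and \ref{cor-gap}. We have not optimized the constants.
\end{remark}

\subsection{Lower Bounds}
The lower bounds of \citet{Wan24b} hold a random loss fixed for as long as it is hidden from the learner. If this is done independently at each distance scale, only the variances of the scales add up, and the result can fall short of $\sum_j\sqrt{\delta_{ij}}$ by an unbounded factor. We instead correlate all scales. For $C=T-1$, the gradient of learner $j$ in round $t$ is an odd function of $\xi_t+\dots+\xi_{t+\delta_{ij}-1}$, where $\xi_1,\xi_2,\dots$ is a common Gaussian sequence and the window is truncated if necessary. By round $t$, learner $i$ can have heard only of $\xi_1,\dots,\xi_{t-1}$, so it cannot predict any current gradient. On the other hand, the correlation of this gradient with the sum of the whole sequence is proportional to $\sqrt{\delta_{ij}}$.

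The next two theorems hold for randomized algorithms. They also allow neighbors to exchange arbitrary messages in the rounds of $\C$.

\begin{thm}\label{thm-low}
Let $P$ satisfy Assumption \ref{as-P}, and let $\K$ be the ball of radius $R$ around $\ze$. For every algorithm with budget $C$ and every learner $i$, there is a fixed sequence of linear losses satisfying Assumption \ref{as-f} with $\alpha=0$ such that
\[
\E[R_{T,i}]\ge\Phi_0(\tau_i)/8 .
\]
\end{thm}

\begin{thm}\label{thm-low-sc}
Let $P$ satisfy Assumption \ref{as-P}, let $\alpha>0$ and $G\le4\alpha R$, and let $\K$ be the ball of radius $G/(4\alpha)$ around $\ze$. For every algorithm with budget $C$ and every learner $i$, there is a fixed sequence of quadratic losses satisfying Assumption \ref{as-f} such that
\[
\E[R_{T,i}]\ge\Phi_\alpha(\tau_i)/480 .
\]
\end{thm}

The condition $G\le4\alpha R$ says that this ball satisfies Assumption \ref{as-K}. It includes the cases $G=\alpha R$ and $G=2\alpha R$ treated by \citet{Wan24b}, and we assume it whenever we speak of minimax regret with $\alpha>0$. Theorems \ref{thm-up}--\ref{thm-low-sc} show that the minimax regret of learner $i$ is $\Theta(\Phi_\alpha(\tau_i))$ for all $P$, $T$, $C$, and $d$, with absolute constants. For the worst learner, only the diameter matters.

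\begin{cor}\label{cor-diam}
Under Assumption \ref{as-P}, the largest minimax regret among the learners is $\Theta(\Phi_\alpha(\chi_\Delta))$. If $C+1\ge\Delta$, this equals
\[
\Theta\Big(nGRT\sqrt{\frac{\Delta}{C+1}}\Big)\quad\text{if }\alpha=0,\qquad
\Theta\Big(\frac{nG^2\Delta}{\alpha}\Big(\frac{T}{C+1}+\ln\frac T\Delta\Big)\Big)\quad\text{if }\alpha>0.
\]
\end{cor}

\begin{remark}
This settles the question of \citet{Wan24b} on extending their $\Omega(n\rho^{-1/2}\log T)$ bound to $C$ communication rounds. On their cycle $\Delta=\Theta(\rho^{-1/2})$, so for $C\ge\Delta$ the exact rate is $n\rho^{-1/2}(T/C+\log(T/\Delta))$. In particular, their $\Omega(n\rho^{-1/2}T/C)$ bound cannot in general be multiplied by $\log T$ or by $\log C$. Our upper bound avoids such a factor because the slots in \eqref{eq-slots} grow linearly.
\end{remark}

\subsection{The Exact Dependence on the Spectral Gap}
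To return to the parameters $n$ and $\rho$, we need the largest diameter that they permit. For $\rho\in(0,1)$, let
\[
\gamma=\ln\frac{1+\sqrt\rho}{1-\sqrt\rho},\qquad \Lambda=1+\frac{\ln(1+n\gamma)}{\gamma}.
\]

\begin{thm}\label{thm-gap}
Let $n\ge2$ and $\rho\in(0,1)$. Every $P$ that satisfies Assumption \ref{as-P} with spectral gap $\rho$ has $\Delta\le6\Lambda$. Moreover, there are a network and such a matrix $P$ with $\Delta\ge\Lambda/800$.
\end{thm}

\begin{cor}\label{cor-gap}
Among all networks with $n$ learners and spectral gap $\rho\in(0,1)$, the largest minimax regret of a learner is $\Theta(\Phi_\alpha(\chi_\Lambda))$. For $\rho\le1/2$, $C=T-1$, and $T\ge\Lambda^2$, this equals
\[
\Theta\Big(nGR\rho^{-1/4}\sqrt{T\ln(1+n\sqrt\rho)}\Big)\quad\text{if }\alpha=0,\qquad
\Theta\Big(\frac{nG^2}{\alpha\sqrt\rho}\ln(1+n\sqrt\rho)\ln T\Big)\quad\text{if }\alpha>0.
\]
\end{cor}

\section{Theoretical Analysis}
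We prove the upper bound first, then the lower bounds, and then the statements about the diameter and the spectral gap.

\subsection{Proof of Lemma \ref{lem-relay}}
If $P_{jl}>0$, then $h_l\in\{h_j-1,h_j,h_j+1\}$, and these three numbers are distinct modulo $3$. Algorithm \ref{alg-relay} therefore computes
\[
\y_j(b+1)=\frac1{\omega_j}\sum_{l:h_l=h_j-1}P_{jl}\y_l(b)\quad(j\ne r),\qquad
\s_j(b+1)=\vv_j(b)+\sum_{l:h_l=h_j+1}\frac{P_{jl}}{\omega_l}\s_l(b).
\]
The coefficients in the first identity sum to one, so the first claim follows by induction on $b$.

For the second claim, let $\Sigma_h(b)=\sum_{j:h_j=h}\s_j(b)$. As $P$ is symmetric, $\sum_{j:h_j=h}P_{jl}=\omega_l$ whenever $h_l=h+1$. Hence
\[
\Sigma_h(b+1)=\sum_{j:h_j=h}\vv_j(b)+\Sigma_{h+1}(b).
\]
Starting from $\Sigma_h(1)=\ze$, induction on $b$ gives $\Sigma_h(b)=\sum_{l:h_l\ge h}\vv_l(b-1-h_l+h)$. The claim is the case $h=0$.

\subsection{Proof of Lemma \ref{lem-update}}
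For the analysis, define $\w(z)$ by \eqref{eq-update} for all $z\le Z+\max_jD_j$. Let $\varepsilon_z=\frac12\|\w(z)-\uu\|^2\in[0,2R^2]$. The optimality condition of \eqref{eq-update} gives
\begin{align*}
\sum_{j\in J_z}\langle\g_j(z-D_j),\w(z)-\uu\rangle
&\le\sum_{j\in J_z}\kappa_j(z-D_j)\langle\w(z-D_j)-\w(z),\w(z)-\uu\rangle\\
&=\sum_{j\in J_z}\kappa_j(z-D_j)\Big(\varepsilon_{z-D_j}-\varepsilon_z-\frac12\|\w(z)-\w(z-D_j)\|^2\Big).
\end{align*}
When we sum over all $z$, each report occurs exactly once. After reindexing,
\begin{equation}\label{eq-three}
\sum_{z=1}^Z\sum_{j=1}^n\langle\g_j(z),\w(z+D_j)-\uu\rangle\le\sum_{z=1}^Z\sum_{j=1}^n\kappa_j(z)\Big(\varepsilon_z-\varepsilon_{z+D_j}-\frac12\|\w(z+D_j)-\w(z)\|^2\Big).
\end{equation}
Since $\|\g_j(z)\|\le GL_z$, we also have
\[
\langle\g_j(z),\w(z)-\w(z+D_j)\rangle\le\frac{G^2L_z^2}{2\kappa_j(z)}+\frac{\kappa_j(z)}2\|\w(z+D_j)-\w(z)\|^2 .
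\]
Add these inequalities to \eqref{eq-three}, and use $\sum_{z=1}^Z\kappa_j(z)\varepsilon_{z+D_j}\ge\sum_{z=1}^Z\kappa_j(z-D_j)\varepsilon_z$. This yields
\begin{equation}\label{eq-linear}
\sum_{z=1}^Z\sum_{j=1}^n\langle\g_j(z),\w(z)-\uu\rangle\le\sum_{z=1}^Z\sum_{j=1}^n\Big(\frac{G^2L_z^2}{2\kappa_j(z)}+\big(\kappa_j(z)-\kappa_j(z-D_j)\big)\varepsilon_z\Big).
\end{equation}
By Assumption \ref{as-f},
\[
\sum_{t\in\T_z}\big(f_t(\w(z))-f_t(\uu)\big)\le\sum_{j=1}^n\langle\g_j(z),\w(z)-\uu\rangle-n\alpha L_z\varepsilon_z .
\]
Summing over $z$ and applying \eqref{eq-linear} and $0\le\varepsilon_z\le2R^2$ proves the lemma.

\subsection{Proof of Theorem \ref{thm-up}}
The algorithm uses $6(B-1)\le C$ gossip steps by \eqref{eq-budget}. In the first three steps below we fix a level $k$.

\paragraph{Step 1: the level executes \eqref{eq-update}.}
A positive integer is an odd multiple of exactly one power of two. So each condition in lines 3, 5, and 7 of Algorithm \ref{alg-main} holds for at most one level and one $z$. For $z<Z$ we have $b_z<zp\le B-1$, so the slot $b_z$ exists. By Lemma \ref{lem-relay}, learner $j$ records $\w(z+1)$ at the start of slot $b_z+h_j$, if that slot exists. If $h_j\le p/2$, this is no later than slot $zp$, and hence before block $z+1$ begins. Every learner with $h_j\le p/2$ can therefore play the decisions of the level.

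If $z+D_j\le Z$, line 7 asks learner $j$ for $\g_j(z)$ at the end of slot
\[
b_{z+D_j-1}-1-h_j=zp+(D_j-1)p-\frac p2-1-h_j\ge zp+h_j,
\]
where we used $(D_j-1)p\ge p+2h_j$ and $p\ge2$. By then block $z$ is over and $\w(z)$ has reached learner $j$, so the report can be computed. Lemma \ref{lem-relay} now gives $\s_r(b_z)=\sum_{j\in J_{z+1}}\g_j(z+1-D_j)$ for all $z<Z$, as \eqref{eq-update} requires.

\paragraph{Step 2: block lengths and delays.}
If $p>N$, then $Z=1$ and $t_p=t_N=T$, because $B\le N$. Hence $L_z=t_{zq}-t_{(z-1)q}$ in all cases. We also have
\begin{equation}\label{eq-qZ}
qZ\le N .
\end{equation}
This is clear for $Z=1$, and for $Z\ge2$ it follows from $pZ\le2p(Z-1)\le2(B-1)$.

Let $\bar\ell_z=4q+\beta q^2z$. By \eqref{eq-slots},
\[
L_z\le6q+1+\beta q^2(2z-1)\le2\bar\ell_z\quad(z\le Z),\qquad L_z\ge6q-1+\beta q^2(2z-1)\ge\bar\ell_z\quad(z<Z).
\]
Thus $\ell_z=\min\{L_z,\bar\ell_z\}$ equals $\bar\ell_z$ for $z<Z$, and
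\begin{equation}\label{eq-ell}
\ell_z\le L_z\le2\ell_z\le2\bar\ell_z,\qquad \ell_z/z\text{ is nonincreasing on }[Z].
\end{equation}
Define
\[
U(m)=\Big(\frac1n\sum_{j=1}^n\sqrt{\min\{3p+2h_j,m\}}\Big)^2 .
\]
Then $U(m)$ is nondecreasing and $U(m)/m$ is nonincreasing. From $qD_j\le pD_j\le3p+2h_j$ we get
\begin{equation}\label{eq-QU}
qQ(z)^2\le n^2U(qz).
\end{equation}

\paragraph{Step 3: the regret of the level.}
Let $\mathcal{R}$ be the regret of playing $\w(z)$ throughout each block $\T_z$.

Suppose first that $\alpha=0$. Then $\kappa_j(z)=\kappa_j$ does not depend on $z\in[Z]$, and Lemma \ref{lem-update} gives
\[
\mathcal{R}\le\sum_{j=1}^n\Big(\frac{G^2V}{2\kappa_j}+2R^2\kappa_j\min\{D_j,Z\}\Big)=2GR\sqrt V\,Q(Z).
\]
By \eqref{eq-qZ}, \eqref{eq-ell}, and $N\le T$, we have $L_z\le8q+2\beta qN\le80qT/N$, so $V\le80qT^2/N$. With \eqref{eq-qZ} and \eqref{eq-QU},
\begin{equation}\label{eq-level-cvx}
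\mathcal{R}\le2\sqrt{80}\,GRT\sqrt{qQ(Z)^2/N}\le18\,\Phi_0(U).
\end{equation}

Now suppose that $\alpha>0$. By \eqref{eq-weights} and \eqref{eq-ell}, $\kappa_j(z)/z^2$ is nonincreasing on $[Z]$. Hence $\kappa_j(z-D_j)\ge(1-D_j/z)^2\kappa_j(z)$ if $z>D_j$, while $\kappa_j(z-D_j)=0$ otherwise. In both cases $\kappa_j(z)-\kappa_j(z-D_j)\le2\kappa_j(z)\min\{D_j,z\}/z$. It follows that
\[
\sum_{j=1}^n\big(\kappa_j(z)-\kappa_j(z-D_j)\big)\le\sum_{j=1}^n\frac{n\alpha\ell_z\sqrt{\min\{D_j,z\}}}{Q(z)}=n\alpha\ell_z\le n\alpha L_z .
\]
So the second term in Lemma \ref{lem-update} vanishes. By \eqref{eq-ell} and \eqref{eq-QU},
\[
\mathcal{R}\le\sum_{z=1}^Z\frac{G^2L_z^2Q(z)^2}{n\alpha z\ell_z}\le\sum_{z=1}^Z\frac{4G^2\bar\ell_zQ(z)^2}{n\alpha z}\le\frac{4nG^2}{\alpha}\sum_{z=1}^Z\Big(\frac4z+\beta q\Big)U(qz).
\]
Since $U(m)/m$ is nonincreasing, $U(qz)/z\le\sum_{m=q(z-1)+1}^{qz}U(m)/m$. Since $U$ is nondecreasing, \eqref{eq-qZ} gives $\sum_z\beta qU(qz)\le\beta NU(N)=36TU(N)/N$. Therefore
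\begin{equation}\label{eq-level-sc}
\mathcal{R}\le\frac{4nG^2}{\alpha}\Big(4\sum_{m=1}^N\frac{U(m)}m+\frac{36TU(N)}{N}\Big)\le144\,\Phi_\alpha(U).
\end{equation}

\paragraph{Step 4: the regret of a learner.}
At level $k(i)$ we have $2h_i\le p\le2+4h_i$. As $h_i\le\delta_{ij}+\delta_{rj}$ and $h_j=\delta_{rj}$,
\[
3p+2h_j\le6+12\delta_{ij}+14\delta_{rj}.
\]
The function $x\mapsto\sqrt{\min\{x,m\}}$ is nondecreasing and subadditive, and $\min\{cx,m\}\le c\min\{x,m\}$ for $c\ge1$. Together with $\tau_i(m)\ge1/4$, this gives
\begin{align*}
U(m)&\le\big(\sqrt6+\sqrt{12\tau_i(m)}+\sqrt{14\tau_r(m)}\big)^2\\
&\le3\big(6+12\tau_i(m)+14\tau_r(m)\big)\le108\,\tau_i(m)+42\,\tau_r(m).
\end{align*}
By the choice of the root in \eqref{eq-root}, we obtain $\Phi_0(U)\le\sqrt{150}\,\Phi_0(\tau_i)$ if $\alpha=0$, and $\Phi_\alpha(U)\le150\,\Phi_\alpha(\tau_i)$ if $\alpha>0$. The first claim follows from \eqref{eq-level-cvx} and \eqref{eq-level-sc}.

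At level $K$, for any root, $2\max_jh_j\le p\le4\Delta$. So all learners can play this level, and $U\le14\chi_\Delta$. Then \eqref{eq-level-cvx} and \eqref{eq-level-sc} give the claim for the single-level variant.

\subsection{Proof of Theorem \ref{thm-low}}
Fix the algorithm and the learner $i$. Call a nondecreasing map $\phi:[T]\to\{1,2,\dots\}$ a \emph{clock} if $\phi(t+1)>\phi(t)$ for every $t\in\C$. Both lower bounds come from the following lemma, which is proved in Section \ref{sec-window}.

\begin{lem}\label{lem-window}
Let $\K$ be the ball of radius $R_0$ around $\ze$, where $\alpha\ge0$ and $4\alpha R_0\le G$. Let $\phi$ be a clock, and let $m_{t,j}\in[\delta_{ij}]$ for $t\in[T]$ and $j\ne i$. Let $a_1,a_2,\dots\ge0$ be a finitely supported sequence with $\sum_la_l^2\le1$. Then some fixed sequence of losses satisfying Assumption \ref{as-f}, linear if $\alpha=0$ and quadratic otherwise, forces
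\begin{equation}\label{eq-window}
\E[R_{T,i}]\ge\frac{GR_0}{2e}\sum_{t=1}^T\sum_{j\ne i}\frac1{\sqrt{m_{t,j}}}\sum_{l=\phi(t)}^{\phi(t)+m_{t,j}-1}a_l-\frac{n\alpha R_0^2}{2}\sum_{t=1}^T\sum_{l\ge\phi(t)}a_l^2 .
\end{equation}
\end{lem}

Take the clock $\phi(t)=1+|\C\cap[t-1]|\le N$ and the window lengths $m_{t,j}=\min\{\delta_{ij},N\}$. Let $a_l=a$ for $l\le2N$ and $a_l=0$ afterwards, where $a\ge0$ and $2Na^2\le1$. Every window lies in $[2N]$, so \eqref{eq-window} gives
\begin{equation}\label{eq-flat}
\E[R_{T,i}]\ge nT\Big(\frac{GR_0a}{2e}\sqrt{\tau_i(N)}-\alpha R_0^2Na^2\Big).
\end{equation}
With $\alpha=0$, $R_0=R$, and $a=1/\sqrt{2N}$, the right side is $\Phi_0(\tau_i)/(2\sqrt2e)\ge\Phi_0(\tau_i)/8$.

\subsection{Proof of Lemma \ref{lem-window}}\label{sec-window}
Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, independent of the randomness of the algorithm. Define
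\[
M=\sum_la_l\xi_l,\qquad M_t=\sum_{l<\phi(t)}a_l\xi_l,\qquad X_{t,j}=\frac1{\sqrt{m_{t,j}}}\sum_{l=\phi(t)}^{\phi(t)+m_{t,j}-1}\xi_l\quad(j\ne i),
\]
and $X_{t,i}=0$. With $\mathbf{e}_1$ the first basis vector, let
\[
f_{t,j}(\x)=-\frac G2\sin(X_{t,j})\langle\mathbf{e}_1,\x\rangle+\frac\alpha2\|\x-R_0\sin(M_t)\mathbf{e}_1\|^2 .
\]
Centering the quadratic at a point determined by the past is in the spirit of \citet{Abernethy08}. These functions are $\alpha$-strongly convex, and their gradients on $\K$ have norm at most $G/2+2\alpha R_0\le G$.

We first bound the loss of learner $i$. For every $j$, including $j=i$, the function $f_{s,j}$ depends only on the $\xi_l$ with $l<\phi(s)+\delta_{ij}$. Information travels at most one hop per communication round. Hence $f_{s,j}$ can affect $\x_i(t)$ only if $s<t$ and $\{s,\dots,t-1\}$ contains at least $\delta_{ij}$ rounds of $\C$, in which case $\phi(s)+\delta_{ij}\le\phi(t)$. So $\x_i(t)$ is a function of the algorithm's randomness and of the $\xi_l$ with $l<\phi(t)$, and it is independent of each $X_{t,j}$. Since $\E[\sin X_{t,j}]=0$ and the quadratic term is nonnegative,
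\begin{equation}\label{eq-learner}
\E[f_{t,j}(\x_i(t))]\ge0 .
\end{equation}

Next, consider the comparator $\uu=R_0\sin(M)\mathbf{e}_1\in\K$. Let $c_{t,j}=\E[X_{t,j}M]\ge0$ and $v=\E[X_{t,j}^2]+\E[M^2]\le2$. A centered Gaussian variable $Y$ has $\E[\cos Y]=\exp(-\E[Y^2]/2)$, so
\[
\E[\sin(X_{t,j})\sin M]=\frac{\E[\cos(X_{t,j}-M)]-\E[\cos(X_{t,j}+M)]}{2}=e^{-v/2}\sinh(c_{t,j})\ge\frac{c_{t,j}}{e}.
\]
Moreover, $\E[(\sin M-\sin M_t)^2]\le\E[(M-M_t)^2]=\sum_{l\ge\phi(t)}a_l^2$. Therefore
\begin{equation}\label{eq-comp}
\E[f_{t,j}(\uu)]\le-\frac{GR_0}{2e}c_{t,j}+\frac{\alpha R_0^2}{2}\sum_{l\ge\phi(t)}a_l^2 .
\end{equation}
Here $c_{t,i}=0$, and $c_{t,j}=m_{t,j}^{-1/2}\sum_{l=\phi(t)}^{\phi(t)+m_{t,j}-1}a_l$ for $j\ne i$. Subtracting \eqref{eq-comp} from \eqref{eq-learner} and summing over $t$ and $j$ proves \eqref{eq-window} on average over the Gaussian sequence. Some realization of the sequence attains at least this average.

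\subsection{Proof of Theorem \ref{thm-low-sc}}
Let $R_0=G/(4\alpha)$ and $\tau=\tau_i(N)\le N$, and put
\[
A_1=\frac{nG^2T\tau}{\alpha N},\qquad A_2=\frac{nG^2}{\alpha}\sum_{\tau<l\le N}\frac{\tau_i(l)}{l}.
\]
Since $\tau_i(l)\le l$, we have $\sum_{l\le\tau}\tau_i(l)/l\le\tau\le T\tau/N$, and so $\Phi_\alpha(\tau_i)\le2A_1+A_2$. We give one loss sequence for each term.

First, take $a=\sqrt\tau/(eN)$ in \eqref{eq-flat}. This is allowed because $2Na^2\le2/e^2$, and it gives
\begin{equation}\label{eq-A1}
\E[R_{T,i}]\ge\frac{nG^2T}{\alpha}\Big(\frac{a\sqrt\tau}{8e}-\frac{Na^2}{16}\Big)=\frac{A_1}{16e^2}.
\end{equation}

Second, apply Lemma \ref{lem-window} with the clock $\phi(t)=t$ and $m_{t,j}=\min\{\delta_{ij},t\}$. Let $a_l=\sqrt{\tau_i(l)}/(el)$ for $\tau<l\le N$, and $a_l=0$ otherwise. As $\sum_{l>\tau}l^{-2}\le2/\tau$, we have $\sum_la_l^2\le2/e^2\le1$.

To bound the coefficient of $a_l$, fix $l\le N$ and $j\ne i$, and let $m=\min\{\delta_{ij},l\}$. Each of the $\lceil m/2\rceil$ rounds $t$ with $l-\lceil m/2\rceil<t\le l$ satisfies $t\ge\lfloor m/2\rfloor+1\ge\lceil m/2\rceil$. For these rounds,
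\[
l-t+1\le\lceil m/2\rceil\le m_{t,j}\le m,
\]
so the window of $(t,j)$ contains $l$ and has length at most $m$. The coefficient of $a_l$ in the triple sum of \eqref{eq-window} is therefore at least $\frac12\sum_{j}\sqrt{\min\{\delta_{ij},l\}}=\frac n2\sqrt{\tau_i(l)}$. The last double sum of \eqref{eq-window} equals $\sum_lla_l^2$. Hence
\begin{equation}\label{eq-A2}
\E[R_{T,i}]\ge\frac{nG^2}{\alpha}\sum_{\tau<l\le N}\Big(\frac{a_l\sqrt{\tau_i(l)}}{16e}-\frac{la_l^2}{32}\Big)=\frac{A_2}{32e^2}.
\end{equation}
The larger of the bounds \eqref{eq-A1} and \eqref{eq-A2} is at least their mean, which is $(2A_1+A_2)/(64e^2)\ge\Phi_\alpha(\tau_i)/480$.

\subsection{Proof of Theorem \ref{thm-gap}}
\paragraph{The upper bound.}
Let $k=\lfloor\Delta/3\rfloor$. If $k=0$, then $\Delta\le2\le6\Lambda$, so assume $k\ge1$. With $\mathsf{T}_k$ the Chebyshev polynomial of degree $k$, let
\[
\psi(x)=\frac{\mathsf{T}_k\big(2x/(1-\rho)-1\big)}{\cosh(k\gamma)} .
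\]
Since $\cosh\gamma=(1+\rho)/(1-\rho)$, we have $\psi(1)=1$. Also $|\psi|\le2e^{-k\gamma}$ on $[0,1-\rho]$. So $\psi(P)-\one\one^\top/n$ has spectral norm at most $2e^{-k\gamma}$.

Let $A$ and $A'$ be the first $k$ and the last $k$ nodes of a shortest path of length $\Delta$, with indicator vectors $\one_A$ and $\one_{A'}$. These sets are at distance $\Delta-2k+2>k$, so $\one_A^\top\psi(P)\one_{A'}=0$. Hence
\[
k^2/n=\big|\one_A^\top\big(\psi(P)-\one\one^\top/n\big)\one_{A'}\big|\le2ke^{-k\gamma}.
\]
It follows that $e^{k\gamma}-1\le k\gamma e^{k\gamma}\le2n\gamma$, and thus $\Delta\le3k+2\le2+3\gamma^{-1}\ln(1+2n\gamma)\le6\Lambda$.

\paragraph{A layered network.}
Let $m=\lceil1/\gamma\rceil+1\ge2$ and $\nu_l=2^{\lfloor(l-1)/m\rfloor}$. Let $H$ be the largest integer with $\nu_1+\dots+\nu_H\le n$, and note that $H\ge2$. Divide the nodes into $H$ layers, where layer $l<H$ has $n_l=\nu_l$ nodes and layer $H$ has the remaining $n_H$ nodes. Then
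\begin{equation}\label{eq-layers}
n_1\le\dots\le n_H\le\nu_H+\nu_{H+1}\le6n_{H-1},\qquad n_1+\dots+n_l\le2mn_l\quad(l<H).
\end{equation}
Join every node of layer $l$ to every node of layer $l+1$ by an edge of weight $1/n_{l+1}$. The maximality of $H$ gives $n<\sum_{l=0}^He^{l/m}\le m(e^{(H+1)/m}-1)$. So the diameter of this graph satisfies
\begin{equation}\label{eq-diam0}
\Delta_0\ge H-1\ge\frac{H+1}3\ge\frac m3\ln\Big(1+\frac nm\Big).
\end{equation}
Let $\mathcal{L}$ be the weighted Laplacian. By \eqref{eq-layers}, all weighted degrees lie in $[1/6,2]$. Hence $P_0=I-\mathcal{L}/4$ is symmetric, doubly stochastic, and positive semidefinite.

We claim that $P_0$ has spectral gap at least $1/(64m^2)$. A vector that is supported on one layer and sums to zero is an eigenvector of $\mathcal{L}$. Its eigenvalue is the degree in that layer, which is at least $1/6$. The orthogonal complement of all such vectors consists of the vectors $\x$ that take a constant value $x_l$ on each layer $l$. For such an $\x$ with $\x\perp\one$, let $y_l=x_l-x_H$ and
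\[
Y=\sum_{l<H}n_ly_l^2=\|\x-x_H\one\|^2\ge\|\x\|^2,\qquad \mathcal{E}=\x^\top\mathcal{L}\x=\sum_{l<H}n_l(y_l-y_{l+1})^2 .
\]
As in the usual proof of Hardy's inequality, summation by parts, \eqref{eq-layers}, and the Cauchy--Schwarz inequality give
\[
Y=\sum_{l<H}(n_1+\dots+n_l)(y_l^2-y_{l+1}^2)\le2m\sum_{l<H}n_l|y_l-y_{l+1}|\big(|y_l|+|y_{l+1}|\big)\le4m\sqrt{\mathcal{E}Y}.
\]
Thus $\mathcal{E}\ge\|\x\|^2/(16m^2)$, which proves the claim.

\paragraph{Adjusting the gap.}
Let $s=\lceil64m^2\ln(1/(1-\rho))\rceil$. Then $P_0^s$ has spectral gap $\rho'\ge\rho$. The matrix $P=(1-\rho/\rho')I+(\rho/\rho')P_0^s$ has spectral gap exactly $\rho$, and satisfies Assumption \ref{as-P} on the network given by its support. Its diameter is $\Delta\ge\max\{1,\Delta_0/s\}$. Note that
\[
\ln\frac1{1-\rho}=2\ln\cosh\frac\gamma2\le\min\{\gamma^2/4,\gamma\}.
\]
If $\gamma\le1$, then $1/\gamma\le m\le3/\gamma$ and $s\le144$. Since $x\ln(1+n/x)$ increases with $x$, \eqref{eq-diam0} gives $\Delta\ge(\Lambda-1)/432$, and so $\Lambda\le433\Delta$. If $\gamma>1$, then $m=2$ and $s\le257\gamma$. Now \eqref{eq-diam0} gives $\Delta\ge\ln(1+n)/(771\gamma)$, and so $\Lambda\le2+\ln(1+n)/\gamma\le773\Delta$.

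\subsection{Proof of Corollaries \ref{cor-up}, \ref{cor-diam}, and \ref{cor-gap}}
Corollary \ref{cor-up} follows from Theorem \ref{thm-up} with $N=T$, because $\tau_i(m)\le\bar\tau_i$ and $\sum_{m\le T}1/m\le1+\ln T$. Conversely, for $N=T\ge\Delta$ we have $\Phi_0(\tau_i)=nGR\sqrt{\bar\tau_iT}$ and $\Phi_\alpha(\tau_i)\ge nG^2\bar\tau_i(1+\ln(T/\Delta))/\alpha$. So the two bounds of Corollary \ref{cor-up} are tight for $T\ge\Delta$ and for $T\ge\Delta^2$, respectively.

The upper bound in Corollary \ref{cor-diam} is part of Theorem \ref{thm-up}. For the lower bound, take learners $i$ and $i'$ at distance $\Delta$. For every $j$ and $m$,
\[
\sqrt{\min\{\delta_{ij},m\}}+\sqrt{\min\{\delta_{i'j},m\}}\ge\sqrt{\chi_\Delta(m)} .
\]
Averaging over $j$ and squaring gives $\tau_i+\tau_{i'}\ge\chi_\Delta/2$. Hence $\max\{\Phi_\alpha(\tau_i),\Phi_\alpha(\tau_{i'})\}\ge\Phi_\alpha(\chi_\Delta)/4$ for all $\alpha\ge0$, and Theorems \ref{thm-low} and \ref{thm-low-sc} apply. The explicit rates follow from \eqref{eq-Phi}, from $\ln(T/N)\le T/N$, and from
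\begin{equation}\label{eq-harm}
x\ln\frac Nx\le\sum_{m=1}^N\frac{\chi_x(m)}{m}\le x\Big(1+\ln\frac Nx\Big)\qquad(1\le x\le N),
\end{equation}
which is obtained by comparing the sum with an integral.

The first claim of Corollary \ref{cor-gap} follows from Corollary \ref{cor-diam} and Theorem \ref{thm-gap}, since $\chi_{cx}\le c\chi_x$ for $c\ge1$. If $\rho\le1/2$, then $2\sqrt\rho\le\gamma\le3\sqrt\rho$, and so $\Lambda=\Theta(\rho^{-1/2}\ln(1+n\sqrt\rho))$. The second claim now follows from \eqref{eq-Phi} and \eqref{eq-harm} with $x=\Lambda$ and $N=T\ge\Lambda^2$.

\section{Conclusion}
We have determined the minimax regret of D-OCO up to absolute constants, for convex and strongly convex functions and for every network, learner, horizon, and communication budget. It is governed by the sum of the square roots of the learner's distances to the others, and one gossip algorithm attains it for all learners together. In terms of the spectral gap, the correct logarithmic factor is $\log(1+n\sqrt\rho)$. We do not know whether all learners can be simultaneously optimal when each may query a gradient only at the point it plays, or whether the same rates are possible without a distinguished root.

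\end{document}
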